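# WHEN IS LAGRANGIAN DUALITY A PENALTY METHOD? COURANT–BELTRAMI FUNCTIONS WITHOUT A NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ernst and Volle proved that, for a convex constraint with values in a normed space, one convex penalty function reproduces the Lagrangian dual value of every objective. We ask what remains of this theorem when the constraint maps a normed space $X$ into a locally convex space $Y$. Assume that $Y$ and its weak\* dual are locally complete and that the latter is K-analytic, as happens for Fréchet spaces, test functions, distributions and weak\* duals of separable Banach spaces. Then the theorem holds for all ordering cones and all feasible constraints in exactly three cases: $\dim X\le 2$; $\dim X<\infty$ and the Mackey topology of $Y$ is metrizable; the Mackey topology of $Y$ is normable. In every other case there is a linear constraint for which no penalty function even identifies the linear objectives with zero duality gap.

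## 1. Introduction

Champion [4], Ban & Song [1] and Jeyakumar & Li [10] characterized the convex constraints which give a zero duality gap for all qualified objectives. Ernst & Volle [6] unified their results by replacing the constraint with a single penalty function. That function is a distance in the space where the constraint takes its values, so it requires a norm. This article determines when the norm can be dispensed with.

### 1.1. Convex programs

All spaces are real, Hausdorff and locally convex. We consider two of them, $X$ and $Y\neq\{0\}$, and a closed convex pointed cone $S\subset Y$. The dual $Y^*$ **always carries its weak\* topology**, and $S^+\subset Y^*$ is the positive dual cone. We write $\Lambda_0(X)$ for the proper convex functions on $X$, and $\Gamma_0(X)$ for those which are also lower semi-continuous (l.s.c.).

Let $g:X\to Y\cup\{\infty_Y\}$ be $S$-convex, with effective domain $\Delta$. For $\lambda\in S^+$, the function $\lambda g$ equals $\langle\lambda,g(\cdot)\rangle$ on $\Delta$ and $+\infty$ elsewhere. We call $g$ a *constraint* if the set $A=g^{-1}(-S)$ is non-empty and $\lambda g$ is l.s.c. for every non-zero $\lambda\in S^+$. The $S$-l.s.c. mappings of [6] have the latter property.

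An *objective* is a function $f\in\Lambda_0(X)$ whose domain meets $A$. The primal and dual values are
$$\operatorname{Inf}P(f,g)=\operatorname{Inf}_A f,\qquad \operatorname{Sup}D(f,g)=\sup_{\lambda\in S^+}\operatorname{Inf}_X(f+\lambda g),$$
and the duality gap is zero when they coincide. For $p:X\to[0,+\infty]$ we set
$$\operatorname{Pen}(f,p)=\lim_{n\to\infty}\operatorname{Inf}_X(f+np).$$
Finally, $\Gamma(A)$ is the set of non-negative $p\in\Gamma_0(X)$ with $p^{-1}(0)=A$.

**Definition 1.** A *Courant–Beltrami function* of $g$ is a function $p\in\Gamma(A)$ such that $\operatorname{Pen}(f,p)=\operatorname{Sup}D(f,g)$ for every objective $f$.

Our counterexamples exclude a much weaker object.

**Definition 2.** A *gap detector* of $g$ is any function $p:X\to[0,+\infty]$, vanishing on $A$, such that for every $x^*\in X^*$
$$\operatorname{Sup}D(x^*,g)=\operatorname{Inf}_A x^*\iff \operatorname{Pen}(x^*,p)=\operatorname{Inf}_A x^*.$$

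### 1.2. The normed case: a theorem by Ernst & Volle

**Theorem [Ernst & Volle, [6, Theorem 1]].** *If $Y$ is normed and $g$ is an $S$-l.s.c. constraint, then $\operatorname{dist}(g(\cdot),-S)$, extended by $+\infty$ outside $\Delta$, is a Courant–Beltrami function of $g$.*

The zero duality gap criteria of [6] use this function only through the property in Definition 1. In particular, for any Courant–Beltrami function $p$, the sublinear mapping of Jeyakumar & Li,
$$h^\diamond(x^*)=-\operatorname{Sup}D(-x^*,g),$$
is the directional derivative of $p^*$ at $0$.

### 1.3. Constraint spaces without a norm

A sequence of inequalities is a constraint with values in $\mathbb R^{\mathbb N}$. A constraint in $L^\infty$ with multipliers in $L^1$ requires the weak\* topology. Neither is covered by the above theorem, and the recent work [8] on distance penalization also relies on a norm.

For infinite systems of inequalities, Goberna & Volle [9] give a limiting formula for the dual value. Correa, Hantoute & López [5, Lemma 4] use a series of penalty terms, under Slater's condition and with weights depending on the objective. Basu, Martin & Ryan [2] show that finitely supported multipliers suffice for countable linear systems in finitely many variables. None of these results provides one function serving all objectives.

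### 1.4. Plan and scope of the paper

We address three questions, which do not seem to have been raised.

a) *Can a constraint in finitely many variables have a Courant–Beltrami function when no norm is available?*

b) *What can prevent such a function from existing?*

c) *For which pairs $(X,Y)$ does it always exist?*

Theorem 1 answers a) positively for every metrizable $Y$, among other cases. Theorem 2 gives an exact criterion for everywhere defined constraints, with $Y$ arbitrary. Theorems 3 and 4 describe two obstructions, one arising in dimension three and the other in infinite dimension. Theorem 5 answers c) when $X$ is normed, $Y$ and $Y^*$ are locally complete, and $Y^*$ is K-analytic.

## 2. Finitely many variables: an answer to question a)

### 2.1. Three lemmas

We use two classical facts.

*Minimax* [7]. If $L(x,\lambda)$ is real-valued, convex in $x$ on a convex set, and affine and continuous in $\lambda$ on a compact convex set, then $\inf_x\max_\lambda L=\max_\lambda\inf_x L$.

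*Sandwich* [14, Theorem 31.1]. Let $u$ and $v$ be real convex functions on convex sets $C$ and $F$ of $\mathbb R^d$ whose relative interiors meet. If $u+v\ge0$ on $C\cap F$, then some affine function $a$ satisfies $-u\le a$ on $C$ and $a\le v$ on $F$.

The first lemma is the dual form of the theorem of Ernst & Volle, and holds for every $X$.

**Lemma 1.** *Let $g$ be a constraint, and let $M\subset S^+$ be a compact convex set containing $0$ and a non-zero element. Then $q_M=\sup_{\lambda\in M}\lambda g$ is a non-negative element of $\Gamma_0(X)$ which has domain $\Delta$ and vanishes on $A$. For every objective $f$ and every $t>0$,*
$$\operatorname{Inf}_X(f+tq_M)=\max_{\lambda\in tM}\operatorname{Inf}_X(f+\lambda g).\tag{1}$$
*If $S^+=\mathbb R_+M$, then $q_M$ is a Courant–Beltrami function of $g$.*

*Proof of Lemma 1:* The function $q_M$ is the supremum of $0$ and of the l.s.c. functions $\lambda g$, $\lambda\in M\setminus\{0\}$. It is finite on $\Delta$ by compactness. Relation (1) is the minimax theorem on $(\operatorname{dom}f\cap\Delta)\times tM$. Since $S$ is closed, each $x\in\Delta\setminus A$ satisfies $\lambda g(x)>0$ for some $\lambda\in S^+$, and the last assertion follows. ∎

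The second lemma rests on the known stability of finite-dimensional convex sets under countable convex combinations [15].

**Lemma 2.** *Let $f,u_1,u_2,\dots$ be real convex functions on a non-empty convex set $C\subset\mathbb R^d$, and let $c\in\mathbb R$. Suppose that $\sum u_n$ converges pointwise and that $f+\sum u_n\ge c$ on $C$. Then there are $N$ and $t_1,\dots,t_N\ge0$ such that $f+\sum_{n\le N}t_nu_n\ge c$ on $C$.*

*Proof of Lemma 2:* All inequalities are understood on $C$. Set $w_N=\sum_{n>N}u_n$. Repeated use of the sandwich theorem gives affine functions $b_N$ such that
$$c-f\le b_0\le w_0,\qquad b_{N-1}-u_N\le b_N\le w_N .$$
Hence $b_0-\sum_{n\le N}u_n\le b_N\le w_N$, and $(b_N)$ is bounded in the finite-dimensional space of affine functions on $C$. Choose $0=N_0<N_1<\cdots$ such that $b_{N_i}$ converges to some $b$. As $w_N\to0$, we have $b\le0$. The functions $a_i=b_{N_{i-1}}-b_{N_i}$ satisfy
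$$a_i\le\sum_{N_{i-1}<n\le N_i}u_n,\qquad \sum_i a_i=b_0-b\ge c-f.\tag{2}$$

The sum $\sum a_i$ is a finite non-negative combination of the $a_i$. Otherwise, some non-zero linear form on their span would be non-negative at each $a_i$ and non-positive at their sum. It would then vanish at each $a_i$, which is absurd. The conclusion now follows from (2). ∎

A sequence of convex functions with a common domain may grow too fast for any weighted sum to be finite on that domain. The third lemma pushes them all below one function, while retaining their affine minorants on every face up to a factor.

**Lemma 3.** *Let $q,\varphi\in\Gamma_0(\mathbb R^d)$ have the same domain $\Delta$, with $q\ge0$ and $\varphi\ge1+|\cdot|^2$. Let $r$ be the l.s.c. convex hull of $\min(q,\varphi)$. If $F$ is a face of $\Delta$ and $a$ is an affine function with $a\le q$ on $F$, then $\tau a\le r$ on $F$ for some $\tau>0$.*

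*Proof of Lemma 3:* Take $\tau\in(0,1]$ such that $b=\tau a\le1+|\cdot|^2$. Then $b\le\min(q,\varphi)$ on $F$.

Fix $x\in F$. There are $u_i,v_i\in\Delta$ and $\theta_i\in[0,1]$ with
$$(1-\theta_i)u_i+\theta_iv_i\to x,\qquad (1-\theta_i)q(u_i)+\theta_i\varphi(v_i)\to r(x)<+\infty.$$
We pass to subsequences freely, and assume that $\theta_i\to\theta$. The sequence $\theta_i|v_i|^2$ is bounded.

If $\theta=0$, then $\theta_iv_i\to0$ and $u_i\to x$. Thus $r(x)\ge q(x)\ge b(x)$.

If $0<\theta<1$, then $v_i\to v$ and $u_i\to u$, with $x=(1-\theta)u+\theta v$ and $(1-\theta)q(u)+\theta\varphi(v)\le r(x)$. So $u$ and $v$ lie in $\Delta$, hence in the face $F$, and $r(x)\ge b(x)$.

If $\theta=1$, then $v_i\to v$, $(1-\theta_i)u_i\to x-v$ and $(1-\theta_i)q(u_i)\to\ell\ge0$, with $\ell+\varphi(v)\le r(x)$. Given $s>0$, put $s_i=s(1-\theta_i)$. The points $(1-s_i)x+s_iu_i$ converge to $x_s=x+s(x-v)$, so that
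$$q(x_s)\le q(x)+s\ell .$$
Both $v$ and $x_s$ lie in $\Delta$. Since $x=(sv+x_s)/(1+s)$, both lie in $F$. Therefore
$$b(x)+s\,(b(x)-b(v))=b(x_s)\le q(x)+s\ell\qquad\forall s>0.$$
It follows that $b(x)\le\ell+b(v)\le\ell+\varphi(v)\le r(x)$. ∎

### 2.2. An existence theorem

**Theorem 1.** *Let $X=\mathbb R^d$. Suppose that there are compact convex sets $M_n\subset S^+$, $n\in\mathbb N$, such that each element of $S^+$ is the sum of a convergent series with terms in $\{0\}\cup\bigcup_nM_n$. Then every constraint has a Courant–Beltrami function with domain $\Delta$. In particular, this holds for every cone $S$ if $Y$ is metrizable.*

*Proof of Theorem 1:* If $(V_n)$ is a base of neighborhoods of $0$ in $Y$, the sets $M_n=S^+\cap V_n^\circ$ cover $S^+$. So the last assertion follows from the first.

Taking convex hulls, we may assume that the $M_n$ increase and contain $0$ and a non-zero element. Put $q_n=q_{M_n}$ and $\varphi=1+|\cdot|^2+q_1$. Let $r_n$ be the l.s.c. convex hull of $\min(q_n,\varphi)$, and define
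$$p=q_1+\sum_{n\ge1}2^{-n}r_n.\tag{3}$$
Since $0\le r_n\le\min(q_n,\varphi)$, the function $p$ is l.s.c. and convex, has domain $\Delta$, and vanishes on $A$. If $x\in\Delta\setminus A$, then $q_n(x)>0$ for some $n$, so some affine minorant of $q_n$ is positive at $x$. Lemma 3 gives $r_n(x)>0$. Thus $p\in\Gamma(A)$.

Let $f$ be an objective, $C=\operatorname{dom}f\cap\Delta$, and $c\in\mathbb R$.

Suppose that $f+tp\ge c$ for some $t>0$. By Lemma 2, $f+t'q_N\ge c$ on $C$ for some $N$ and $t'>0$. By (1), $\operatorname{Sup}D(f,g)\ge c$.

Conversely, suppose that $f+\lambda g\ge c$ for some $\lambda\in S^+$. Expand $\lambda$ as a series and apply Lemma 2. This gives $f+tq_n\ge c$ on $C$ for some $n$ and $t>0$. By [14, Theorems 18.1 and 18.2], there is a face $F$ of $\Delta$ such that
$$C\subset F,\qquad \operatorname{ri}C\subset\operatorname{ri}F.\tag{4}$$
The sandwich theorem provides an affine function $a$ with $c-f\le a$ on $C$ and $a\le tq_n$ on $F$. By Lemma 3, $a\le t'p$ on $F$ for some $t'>0$. Hence $\operatorname{Pen}(f,p)\ge c$. ∎

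**Remark 1.** Theorem 1 also applies to the usual cone of $L^\infty(\mu)$ with multipliers in $L^1(\mu)$, for $\sigma$-finite $\mu$. Take $M_n=\{\lambda:0\le\lambda\le n\mathbf 1_{\Omega_n}\}$, where the sets $\Omega_n$ have finite measure and increase to the whole space.

**Remark 2.** A weighted sum of the constraints cannot replace (3). Let $(t_n)$ be dense in the unit circle $\mathbb T\subset\mathbb R^2$. On $\Delta=\{(\xi,s)\in\mathbb R^2\times\mathbb R:|\xi|\le1\}$, consider the inequalities $g_n\le 0$, where
$$g_n(\xi,s)=\sup_{t\in\mathbb T\setminus\{t_n\}}\left(\frac{|s|}{|t-t_n|}-\frac{1-\langle t,\xi\rangle}{|t-t_n|^4}\right).$$
These functions are finite, convex and l.s.c. on $\Delta$, and $g_n(\xi,0)\le0$.

Given any weights $c_n>0$, Baire's theorem yields $t\in\mathbb T\setminus\{t_n:n\in\mathbb N\}$ with $\sup_n c_n/|t-t_n|=\infty$. So $p=\sum c_n\max(g_n,0)$ is infinite at $(t,s)$ for $s\ne0$. Let $f$ equal $1$ at $(t,0)$, $0$ at $(t,s)$ for $s>0$, and $+\infty$ elsewhere. Then $\operatorname{Pen}(f,p)=1$. The dual value is $0$, because each $g_n(t,\cdot)$ is continuous.

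### 2.3. A criterion for a given constraint

**Theorem 2.** *Let $X=\mathbb R^d$, let $Y$ and $S$ be arbitrary, and let $g$ be a constraint. Assume that every proper face of $\Delta$ which meets $A$ has dimension at most one (this holds if $\Delta=X$). The following statements are equivalent.*

*(i) The constraint $g$ has a Courant–Beltrami function.*

*(ii) The set $E=\{(x^*,c):h^\diamond(x^*)<c\}$ is $\sigma$-compact.*

*Proof of Theorem 2:* (i) ⇒ (ii) If $p$ is a Courant–Beltrami function, then $E$ is the union of the closed sets $\{(x^*,c):(np)^*(x^*)+1/n\le c\}$.

(ii) ⇒ (i) Identify $(x^*,c)$ with the affine function $x^*-c$. Then $E$ consists of the affine functions $a$ such that $a+\varepsilon\le\lambda g$ for some $\varepsilon>0$ and $\lambda\in S^+$, and $E\cup\{0\}$ is a convex cone.

Write $E=\bigcup_{n\ge1}L_n$, with $L_n$ compact and non-empty. Fix $\lambda_0\in S^+\setminus\{0\}$ and put
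$$v_0=\max(0,\lambda_0g),\qquad v_n=c_n\max\Big(0,\max_{a\in L_n}a\Big),\qquad p=\sum_{n\ge0}v_n,$$
where $c_n>0$ is so small that $v_n\le2^{-n}(1+|\cdot|)$ for $n\geq 1$. The function $p$ is l.s.c. and convex, has domain $\Delta$, and vanishes on $A$. At a point of $\Delta\setminus A$, some $\lambda g$ is positive, and hence so is some element of $E$. Thus $p\in\Gamma(A)$.

Let $f$ be an objective, $C=\operatorname{dom}f\cap\Delta$, and $c\in\mathbb R$. If $f+tp\ge c$, then Lemma 2 gives $f+\sum_{n\le N}t_nv_n\ge c$ on $C$. This finite sum is the maximum of $\theta\lambda_0g+a$, over $\theta\in[0,t_0]$ and $a$ in a compact convex subset of $E\cup\{0\}$. By the minimax theorem, $f+\theta\lambda_0g+a\ge c$ on $C$ for one such pair. Hence $\operatorname{Sup}D(f,g)\ge c$.

Conversely, let $f+\lambda g\ge c$ and take $F$ as in (4). Choose an affine function $a$ with $c-f\le a$ on $C$ and $a\le\lambda g$ on $F$. It suffices to find, for each $\varepsilon>0$, some $t>0$ with $a-\varepsilon\le tp$ on $F$.

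If $F=\Delta$, this holds because $a-\varepsilon\in E$. Otherwise $\dim F\le1$, and we may suppose that $a>\varepsilon$ somewhere on $F$. Pick $x_0\in A\cap F$, so that $a(x_0)\le0$, and $x_1\in F$ with $a(x_1)=\varepsilon$. Then $x_1\notin A$, so $p(x_1)>0$. Each $x\in F$ with $a(x)>\varepsilon$ has the form $x_0+s(x_1-x_0)$ with $s>1$, and satisfies
$$p(x)\ge s\,p(x_1),\qquad a(x)\le s\,(\varepsilon-a(x_0)).$$
Thus $t=(\varepsilon-a(x_0))/p(x_1)$ is suitable. ∎

**Corollary 1.** *If $\dim X\le2$, every constraint has a Courant–Beltrami function, whatever $Y$ and $S$ are.*

*Proof of Corollary 1:* The assumption on faces is automatic. The sublinear function $h^\diamond$ never equals $-\infty$, since $A\ne\emptyset$. Its domain is the union of its relative interior, the origin, and at most two open half-lines. Each of these pieces is relatively open and convex, and $h^\diamond$ is continuous on it. Hence $E$ is $\sigma$-compact. ∎

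## 3. Two obstructions: an answer to question b)

### 3.1. Three variables

A space is *locally complete* if each closed bounded absolutely convex set is the unit ball of a Banach space. In such a space, $\sum t_nz_n$ converges whenever $(z_n)$ is bounded and $\sum|t_n|<\infty$. Local completeness follows from sequential completeness and depends only on the dual pair. For metrizable spaces it is equivalent to completeness [13, Section 5.1].

A space is *K-analytic* if it is the image of $\mathbb N^{\mathbb N}$ under an upper semi-continuous compact-valued mapping. Such a space is Lindelöf, and is covered by compact sets $K_\alpha$, $\alpha\in\mathbb N^{\mathbb N}$, which increase with $\alpha$ for the coordinatewise order [11, Chapter 3]. Local completeness and K-analyticity both pass to closed linear subspaces.

Here $\mathbb N=\{1,2,\dots\}$. For a finite sequence $\sigma\in\mathbb N^n$, we write $|\sigma|=n$ and
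$$N_\sigma=\{\beta\in\mathbb N^{\mathbb N}:\beta_j\le\sigma_j\text{ for }j\le n\}.$$
The first $n$ terms of $\alpha$ are denoted by $\alpha|n$.

**Theorem 3.** *Assume that $Y^*$ is locally complete and K-analytic, and is not a countable union of compact convex sets. Let $P$ be a non-empty analytic subset of $\mathbb T$. Then there are a closed convex pointed cone $S\subset Y$ and a linear mapping $g:\mathbb R^3\to Y$ such that the objectives $f_t=-\langle(1,t),\cdot\rangle$, $t\in\mathbb T$, satisfy*
$$\operatorname{Inf}P(f_t,g)=0,\qquad \operatorname{Sup}D(f_t,g)=\begin{cases}0&t\in P,\\-\infty&t\notin P.\end{cases}\tag{5}$$
*If $P$ is not Borel, then $g$ has no gap detector.*

The idea of using a lack of compactness to encode analytic sets in convex ones appears in Kaufman's work on norm-attaining functionals [12]. The sets $W_\sigma$ below are a standard tool, see [16] and [3].

**Lemma 4.** *Let $Z$ be a closed subspace of $Y^*$ which is locally complete and K-analytic, and is not a countable union of compact convex sets. There is a closed convex set $R\subset[0,1]\times Z\times[0,1]^{\mathbb N\times\mathbb N}$ such that:*

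*(R1) if $(0,z,m)\in R$, then $\inf_km_{jk}=0$ for every $j$;*

*(R2) for each $\alpha\in\mathbb N^{\mathbb N}$, there is $(0,z,m)\in R$ with $m_{jk}\ge2^{-j}$ whenever $k\le\alpha_j$;*

*(R3) the set $\{z:(1,z,m)\in R\text{ for some }m\}$ affinely spans $Z$.*

*Proof of Lemma 4:* **Case 1: $Z$ is a countable union of bounded sets.** Write $Z=\bigcup B_i$, with the $B_i$ increasing, closed, bounded and absolutely convex. One of them, say $B$, is not compact. Its closure in $\mathbb R^Y$ is compact, and so contains a point $\zeta\notin Z$.

The open sets $\{z:\langle z,y\rangle\ne\zeta(y)\}$, $y\in Y$, cover $Z$. By the Lindelöf property, there is a sequence $(y_i)$ in $Y$ such that
$$\text{no }z\in Z\text{ satisfies }\langle z,y_i\rangle=\zeta(y_i)\text{ for all }i.\tag{6}$$
Choose $s_n\in B$ with $\langle s_n,y_i\rangle\to\zeta(y_i)$ for each $i$, and put $c_i=1+\sup_{z\in B_i}|\langle z,y_i\rangle|$.

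Let $R$ consist of the triples $(\delta,z,m)$ for which some probability measure $\mu$ on the compact space $\mathbb N\cup\{\infty\}$ satisfies, for all $i,j,k$,
$$m_{jk}=\mu(\{k,k+1,\dots,\infty\}),\qquad \Big|\langle z,y_i\rangle-\sum_{n\in\mathbb N}\mu_n\langle s_n,y_i\rangle-\mu_\infty\zeta(y_i)\Big|\le\delta c_i .$$
These conditions are closed and convex in $(\delta,z,m,\mu)$, and $\mu$ ranges over a compact set. So $R$ is closed and convex.

By local completeness, $\sum\mu_ns_n\in Z$. If $\delta=0$, then (6) forces $\mu_\infty=0$, which proves (R1). For (R2), take $z=\sum2^{-j}s_{\alpha_j}$, and let $\mu$ be the sum over $j$ of the masses $2^{-j}$ placed at $\alpha_j$. Finally, $\sup_i|\langle z,y_i\rangle|/c_i<\infty$ for every $z\in Z$. Hence the set in (R3) contains $s_1+\varepsilon z$ for all small $\varepsilon\geq 0$.

**Case 2: $Z$ is not a countable union of bounded sets.** Let $(K_\beta)$ be an increasing compact cover of $Z$. Let $W_\sigma$ be the union of the absolutely convex hulls of the $K_\beta$, $\beta\in N_\sigma$. This union is directed, so $W_\sigma$ is absolutely convex.

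There are countably many $W_\sigma$, so the bounded ones do not cover $Z$. Hence there is $\gamma\in\mathbb N^{\mathbb N}$ such that all the decreasing sets $W_n=W_{\gamma|n}$ are unbounded.

Any sequence $z_n\in W_n$ is bounded, because a sequence $\beta^n\in N_{\gamma|n}$ has a coordinatewise upper bound. Consequently each $y\in Y$ is bounded on some $W_n$. We may therefore choose $n_1<n_2<\cdots$ and $y_j\in Y$ such that $y_j$ is unbounded on $W_{n_j}$, while $|y_j|\le1$ on $W_{n_{j+1}}$.

Given real numbers $\rho_j$, choose successively $z_j\in W_{n_j}$ with $\langle\sum_{i\le j}2^{-i}z_i,y_j\rangle\ge\rho_j+1$. The sum $z=\sum2^{-i}z_i$ exists in $Z$, and
$$\langle z,y_j\rangle\ge\rho_j\qquad\forall j.\tag{7}$$

Now set
$$R=\{(\delta,z,m):k\,m_{jk}\le\langle z,y_j\rangle\ \ \forall j,k\}.$$
Property (R1) is clear, and (R2) follows from (7) with $\rho_j=\alpha_j$. By (7) again, every element of $Z$ is the difference of two elements which are non-negative at all the $y_j$. Taking $m=0$, we obtain (R3). ∎

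*Proof of Theorem 3:* Let $g:\mathbb R^3\to Y$ be linear and injective, and put $Z=\ker g^*$. Identify $Y^*$ with $\mathbb R^3\times Z$, so that $g^*$ is the first projection. Lemma 4 applies to $Z$ and provides a set $R$.

Write $P=\theta(\mathbb N^{\mathbb N})$ with $\theta$ continuous, and let $P_\sigma$ be the closure of $\theta(N_\sigma)$. Any sequence $\beta^n\in N_{\alpha|n}$ has a convergent subsequence, so
$$\bigcap_nP_{\alpha|n}\subset P\qquad\forall\alpha\in\mathbb N^{\mathbb N}.\tag{8}$$

For $s\in\mathbb T\setminus P_\sigma$, choose $c_{\sigma,s}\ge\sigma_1$ such that $c_{\sigma,s}(1-\langle s,t\rangle)\ge1$ for all $t\in P_\sigma$. On the closed unit disc, let $\psi_\sigma$ be the supremum of $0$ and of the affine functions $1-c_{\sigma,s}(1-\langle s,\cdot\rangle)$. It is l.s.c. and convex, with values in $[0,1]$. It equals $1$ on $\mathbb T\setminus P_\sigma$, and vanishes on $P_\sigma$ and on the disc $|\xi|\le1-1/\sigma_1$.

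Let $G$ be the set of the pairs $(\xi,z)\in\mathbb R^2\times Z$ for which there is $(\delta,z,m)\in R$ such that
$$|\xi|\le1-\delta,\qquad \psi_\sigma(\xi)\le\sum_{j\le|\sigma|}2^j\,m_{j\sigma_j}\quad\forall\sigma.\tag{9}$$
The set $G$ is convex. It is closed because $(\delta,m)$ ranges over a compact set. We claim that its projection on $\mathbb R^2$ is $\{|\xi|<1\}\cup P$.

If $|\xi|<1$, choose $\alpha$ with $\alpha_1\ge1/(1-|\xi|)$. If $\xi\in P$, choose $\alpha$ with $\xi=\theta(\alpha)$. In either case take $(0,z,m)$ from (R2). When $\sigma_j\le\alpha_j$ for some $j\le|\sigma|$, the sum in (9) is at least $1$. For every other $\sigma$ we have $\psi_\sigma(\xi)=0$. Thus $(\xi,z)\in G$.

Conversely, let $(t,z)\in G$ with $|t|=1$. Then $\delta=0$ in (9). By (R1), there is $\alpha$ with $m_{j\alpha_j}<4^{-j}$ for all $j$. Hence $\psi_{\alpha|n}(t)<1$, that is $t\in P_{\alpha|n}$, for every $n$. By (8), $t\in P$, and the claim is proved.

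Let $\Lambda\subset Y^*$ be the closed convex cone generated by $\{1\}\times G$, and set
$$S=\{y\in Y:\langle\lambda,y\rangle\ge0\ \ \forall\lambda\in\Lambda\}.$$
By the bipolar theorem, $S^+=\Lambda$. The set $G$ contains $(0,z)$ for every $z$ in the set of (R3), and its projection contains the open disc. Hence $\Lambda$ spans $Y^*$, and $S$ is pointed.

Since $G$ is closed, the elements of $\Lambda$ with first coordinate $1$ form the set $\{1\}\times G$. So, for $t\in\mathbb T$, we have $(1,t)\in g^*(S^+)$ if and only if $t\in P$. Now $\operatorname{Inf}_X(f_t+\lambda g)$ is $0$ when $g^*\lambda=(1,t)$, and $-\infty$ otherwise. This gives the dual values in (5).

Every $(1,t)$ lies in the closure of $g^*(S^+)$, so $f_t\ge0$ on $A$. As $0\in A$, the primal values are $0$.

Finally, let $p$ be a gap detector. Each function $t\mapsto\operatorname{Inf}_X(f_t+np)$ is upper semi-continuous. Therefore $P=\{t:\operatorname{Pen}(f_t,p)=0\}$ is Borel. ∎

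**Remark 3.** Composing $g$ and the $f_t$ with a continuous linear surjection $X\to\mathbb R^3$ preserves (5), and the last paragraph of the proof still applies. The counterexample thus exists on every $X$ of dimension at least three.

### 3.2. Infinitely many variables

The second obstruction is a category argument of the kind used in Grothendieck's factorization theorem.

**Lemma 5.** *Let $\sum w_n$ be an absolutely convergent series in a Banach space. Suppose that the set $\{\sum\tau_nw_n:\tau\in[0,1]^{\mathbb N}\}$ is covered by closed sets $H_1,H_2,\dots$ Then, for some $m$, the linear span of $H_m$ contains all but finitely many $w_n$.*

*Proof of Lemma 5:* The mapping $\tau\mapsto\sum\tau_nw_n$ is continuous. By Baire's theorem, it sends some non-empty open subset of $[0,1]^{\mathbb N}$ into one $H_m$. For every large $n$, this open set contains two points which differ only in their $n$-th coordinate. ∎

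**Theorem 4.** *Let $X$ be an infinite-dimensional normed space, $Y$ a Fréchet space, and $S\subset Y$ a closed convex pointed cone. The following statements are equivalent.*

*(i) Every constraint has a Courant–Beltrami function.*

*(ii) Every continuous linear mapping $g:X\to Y$ has a gap detector.*

*(iii) $S^+=\mathbb R_+M$ for some compact convex set $M$.*

*Proof of Theorem 4:* Lemma 1 gives (iii) ⇒ (i), and (i) ⇒ (ii) is obvious.

(ii) ⇒ (iii) Let $(|\cdot|_n)$ be increasing seminorms defining the topology of $Y$. The compact convex sets $M_n=\{\lambda\in S^+:|\lambda|\le n|\cdot|_n\}$ cover $S^+$. If (iii) fails, then for each $n$ some $\lambda_n\in S^+$ is discontinuous for $|\cdot|_n$. Choose $y_{ni}\in Y$ with $\langle\lambda_n,y_{ni}\rangle=1$ and $|y_{ni}|_n\le1/i$, and arrange all these vectors in one sequence $(v_k)$.

Take a biorthogonal sequence $(x_k,x_k^*)$ in $X\times X^*$, and numbers $c_k>0$ with $c_k\|x_k^*\|\,|v_k|_k\le2^{-k}$. The mapping
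$$g(x)=\sum_kc_k\langle x_k^*,x\rangle v_k$$
is linear and continuous, and its range contains every $v_k$. Hence $u_n=g^*\lambda_n$ is discontinuous for the seminorm $|g(\cdot)|_n$, and
$$u_n\notin\operatorname{span}g^*(M_m)\qquad\forall n\ge m.\tag{10}$$

Let $p$ be a gap detector of $g$. If $x^*\le0$ on $A$, then the primal value of $-x^*$ is $0$. Its dual value is $0$ when $x^*\in g^*(S^+)$, and $-\infty$ otherwise. For such $x^*$, Definition 2 therefore reads
$$x^*\in g^*(S^+)\iff\forall\varepsilon>0\ \ \exists k\in\mathbb N:\ x^*\le kp+\varepsilon.\tag{11}$$

In particular, there is a positive multiple $w_n$ of $u_n$ with $\|w_n\|\le2^{-n}$ and $w_n\le2^{-n}(p+1)$. Let $x^*=\sum\tau_nw_n$, where $\tau\in[0,1]^{\mathbb N}$. Then $x^*\le0$ on $A$. The terms with $n>N$ add up to at most $2^{-N}(p+1)$. By (11), the first $N$ terms add up to at most $kp+2^{-N}$ for some $k$. As $N$ is arbitrary, (11) gives $x^*\in g^*(S^+)$.

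The sets $g^*(M_m)$ cover $g^*(S^+)$. They are weak\* compact, hence norm closed. Lemma 5 now contradicts (10). ∎

For linear inequalities, this obstruction occurs whenever the system involves infinitely many independent functionals.

**Corollary 2.** *Let $X$ be normed and $x_i^*\in X^*$. A feasible system $\langle x_i^*,x\rangle\le b_i$, $i\in\mathbb N$, viewed as a constraint with values in $\mathbb R^{\mathbb N}$, has a Courant–Beltrami function if and only if the $x_i^*$ span a finite-dimensional space.*

*Proof of Corollary 2:* The dual value of $-x^*$ is finite exactly when $x^*$ is a finite non-negative combination of the $x_i^*$. So, if $p$ is a Courant–Beltrami function, suitable positive multiples $w_i$ of the $x_i^*$ satisfy $\|w_i\|\le2^{-i}$ and $w_i\le2^{-i}(p+1)$. Every sum $\sum\tau_iw_i$ with $\tau\in[0,1]^{\mathbb N}$ is at most $p+1$, and is therefore a finite combination of the $x_i^*$. Apply Lemma 5 to $H_m=\operatorname{span}(x_1^*,\dots,x_m^*)$.

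Conversely, suppose that the system factors through a finite-dimensional quotient map $\pi$. Theorem 1 gives a real-valued Courant–Beltrami function $\tilde p$ on the quotient. Replacing an objective $f$ by $\tilde f(y)=\inf_{\pi x=y}f(x)$ changes neither its dual value nor its penalized value, and both are $-\infty$ if $\tilde f$ takes the value $-\infty$. Hence $\tilde p\circ\pi$ is a Courant–Beltrami function. ∎

## 4. A general theorem: an answer to question c)

**Theorem 5.** *Let $X$ be a normed space. Let $Y$ be a locally complete space whose weak\* dual is locally complete and K-analytic. The following statements are equivalent.*

*(i) For every closed convex pointed cone $S\subset Y$, every constraint on $X$ has a Courant–Beltrami function.*

*(ii) For every such cone, every continuous linear mapping $g:X\to Y$ has a gap detector.*

*(iii) At least one of the following conditions holds:*

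&emsp;*α) $\dim X\le2$;*

&emsp;*β) $\dim X<\infty$, and the Mackey topology of $Y$ is metrizable;*

&emsp;*γ) the Mackey topology of $Y$ is normable.*

*The implications (iii) ⇒ (i) ⇒ (ii) hold for every locally convex space $Y$.*

*Proof of Theorem 5:* Closed convex cones, constraints and dual values depend only on the pair $(Y,Y^*)$. Hence (iii) ⇒ (i) follows from Corollary 1, Theorem 1 and Lemma 1, in cases α), β) and γ) respectively. The implication (i) ⇒ (ii) is obvious.

(ii) ⇒ (iii) Let $\dim X\ge3$. The circle contains analytic non-Borel sets. By Theorem 3 and Remark 3, $Y^*$ is therefore a countable union of compact convex sets, which we may take increasing and absolutely convex.

The topology of uniform convergence on these sets is metrizable. By the Mackey–Arens theorem, its dual is $Y^*$. Since metrizable locally convex spaces are Mackey spaces, it is the Mackey topology of $Y$. This gives β) when $\dim X<\infty$.

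Let now $\dim X=\infty$. By local completeness, $Y$ is a Fréchet space for its Mackey topology. Theorem 4, applied with $S=\{0\}$, gives $Y^*=\mathbb R_+M$ with $M$ compact and convex. Then $y\mapsto\max_{\lambda\in M}|\langle\lambda,y\rangle|$ is a norm on $Y$ whose dual is $Y^*$. This is γ). ∎

**Remark 4.** The assumptions on $Y$ hold for every Fréchet space and every strict inductive limit of a sequence of Fréchet spaces. Indeed, these spaces are complete and barrelled, and their weak\* duals are closed subspaces of countable products of $\sigma$-compact spaces. The assumptions also hold for the weak\* dual of any separable space of this kind. Theorem 5 thus gives the following answers.

| Constraint space $Y$ | Normed spaces $X$ for which (i) holds |
|---|---|
| a normed space | all |
| a non-normable Fréchet space, such as $\mathbb R^{\mathbb N}$ or $C(\mathbb R)$ | exactly those with $\dim X<\infty$ |
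| $\mathcal D(\mathbb R)$, $\mathcal D'(\mathbb R)$, or the weak\* dual of a separable non-reflexive Banach space | exactly those with $\dim X\le2$ |

In the last row, particular cones may behave better, as Remark 1 shows.
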